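# Monge–Ampère Operators in Existence Theorems for Optimal Control: The Critical Exponent $n-2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge3$, and consider scalar functions of $n$ variables which lie locally in $W^2_n$ and converge weakly in $W^2_p$, $p\ge n-2$. Along such sequences, nonnegative autonomous polyconvex integrals of the Hessian are lower semicontinuous, and every constant-coefficient combination of Hessian minors is closed under weak $L_1$ convergence of its values. The exponent $n-2$ is sharp for this class. If $p>n-2$, or if $n=3$ and $p=1$, these operators have the closed graph property on domains defined by integral identities. An existence theorem for Lagrange problems follows under the usual convexity, growth, and compactness hypotheses. For vector functions at order two, and at all higher orders, the critical exponent is $n-1$ instead.

**Key Words.** Existence theorems, Lagrange problems, distributed and boundary controls, closed graph property, Monge–Ampère operators, polyconvexity, critical exponents.

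## 1. Introduction

The existence theorems of Cesari (Ref. 1) allow nonlinear operators in the state equations, provided they are closed under weak convergence of the states and weak $L_1$ convergence of the values. Section 9 of Ref. 1 verifies this for operators which are linear in the highest derivatives. Here we ask for which Sobolev exponents it holds for fully nonlinear operators $F(\nabla^2x)$. By Ball, Currie, and Olver (Ref. 2), the only continuous candidates $F$ are combinations of minors. Earlier work bears on the question in two ways.

The first is the theory of minors of a gradient. For smooth maps of $\mathbb R^n$ into itself, polyconvex integrals are weakly lower semicontinuous in $W^1_p$ for $p>n-1$ (Dacorogna and Marcellini, Ref. 3) and for $p=n-1$ (Celada and Dal Maso, Ref. 4). This fails for $p<n-1$ (Malý, Ref. 5). Refs. 6–7 treat other target dimensions. Applied to $\nabla x$, these results require $p\ge n-1$.

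The second is the double divergence form of the Hessian determinant. It defines a distribution depending continuously on $x\in W^2_p$ when $p\ge n^2/(n+2)$. See Olver (Ref. 8), Dacorogna and Murat (Ref. 9), Fonseca and Malý (Ref. 10), and, for the optimal spaces, Baer and Jerison (Ref. 11). To our knowledge, this exponent has been the limit of closure results which assume only a $W^2_p$ bound on the states.

We prove that the exact exponent for the class of all combinations of Hessian minors is $n-2$. In three variables, the exponents $2$ and $9/5$ above are thus replaced by $1$. We also show that, among problems of order at least two, only scalar problems of second order have a critical exponent below $n-1$.

The theorem cannot be deduced from convergence in distributions. For $p<n(n-1)/(n+1)$, Hessian determinants which are bounded in $L_1$ may converge, as measures, to the wrong function (Example 9.3). We use instead a family of divergence identities, obtained by averaging over oblique projections of the graph. They express weighted integrals of the determinant through minors of order $n-2$ with *bounded* coefficients, and the weights can be made nearly positive.

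The results on the operators are stated in Section 3 and proved in Sections 4–7. Section 8 contains the existence theorem, and Section 9 the examples which prove sharpness.

## 2. Lagrange Problems with Monge–Ampère State Equations

Throughout, $n\ge3$, $1\le p<\infty$, and $G\subset\mathbb R^n$ is a bounded Lipschitz domain with boundary $\Gamma$. A *Monge–Ampère polynomial* $N(H)$ is a linear combination, with constant coefficients, of the minors of orders $0,\dots,n$ of a symmetric $n\times n$ matrix $H$.

For scalar $x\in W^2_p(G)$, let $Yx=(x,\nabla x)$, and let $\mathring Yx$ be its trace on $\Gamma$. Let $Jx$ be the product of a bounded measurable matrix on $\Gamma$ with $\mathring Yx$. Given Monge–Ampère polynomials $N_1,\dots,N_r$, we minimize

$$I[x,u,v]=\int_Gf_0(t,Yx,u)\,dt+\int_\Gamma g_0(\tau,\mathring Yx,v)\,d\tau \tag{1}$$

over states $x$ and measurable controls $u,v$ satisfying, almost everywhere,

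$$N_i(\nabla^2x)=f_i(t,Yx,u),\quad i=1,\dots,r,\qquad Jx=g(\tau,\mathring Yx,v), \tag{2}$$

$$Yx\in\mathcal A(t),\quad u\in\mathcal U(t,Yx),\qquad \mathring Yx\in\mathcal B(\tau),\quad v\in\mathcal V(\tau,\mathring Yx). \tag{3}$$

Write $f=(f_1,\dots,f_r)$. We take the following hypotheses from Ref. 1.

**(H1)** The data satisfy the Carathéodory condition (C) of Ref. 1, and $f_0,g_0\ge0$. Continuous functions and constraints with closed graphs satisfy (C).

**(H2)** For almost every $t$, the sets
$$\mathcal Q(t,y)=\{(z^0,z): z^0\ge f_0(t,y,u),\ z=f(t,y,u),\ u\in\mathcal U(t,y)\}$$
have property (Q) in $y\in\mathcal A(t)$, that is,
$$\mathcal Q(t,y)=\bigcap_{\delta>0}\operatorname{cl\,co}\bigcup_{|y'-y|\le\delta}\mathcal Q(t,y').$$
The same holds for the corresponding sets on $\Gamma$.

**(H3)** For every $\epsilon>0$ there is $\psi_\epsilon\in L_1(G)$ with $|f|\le\psi_\epsilon(t)+\epsilon f_0$.

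## 3. Properties of Monge–Ampère Operators

We call $x\in W^2_p(G)$ *regular* if it belongs to $W^2_{n,\mathrm{loc}}(G)$. A function $F(H)$ is *nonnegative polyconvex* if it is a lower semicontinuous convex function of the minors of $H$, with values in $[0,\infty]$.

An operator $L:S\to L_1(G)$, $S\subset W^2_p(G)$, has the *closed graph property* if the relations $x_k\in S$, $x_k\rightharpoonup x$ in $W^2_p$, $Lx_k\rightharpoonup\zeta$ in $L_1$ imply $x\in S$ and $Lx=\zeta$.

**Theorem 3.1.** *Let $p\ge n-2$, and let regular functions $x_k$ converge weakly in $W^2_p(G)$ to $x$, which need not be regular.*

*(a) For every nonnegative polyconvex $F$,*
$$\int_GF(\nabla^2x)\,dt\le\liminf_{k\to\infty}\int_GF(\nabla^2x_k)\,dt.$$

*(b) If $N$ is a Monge–Ampère polynomial and $N(\nabla^2x_k)\rightharpoonup\zeta$ in $L_1(G)$, then $\zeta=N(\nabla^2x)$ a.e.*

**Theorem 3.2.** *Let $p>n-2$, or let $n=3$, $p=1$. For every Monge–Ampère polynomial $N$, the operator $Lx=N(\nabla^2x)$ has the closed graph property on the set $S_N$ defined in Section 7. This set contains all regular $x$ with $Lx\in L_1(G)$.*

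**Theorem 3.3.** *(a) Let $1\le p<n-2$ and $N(H)=\det H+\det(H_{ij})_{i,j\ge3}$. There are $x_k\in C^\infty(\overline G)$ such that $x_k\rightharpoonup0$ in $W^2_p(G)$, while $N(\nabla^2x_k)$ converges weakly in $L_1(G)$ to a negative constant.*

*(b) Let $l\ge2$, $m\ge1$, $(l,m)\ne(2,1)$, and $1\le p<n-1$. There are a combination $Lx$ of minors of $\nabla(\nabla^{l-1}x)$, with $L0=0$, and smooth $x_k\rightharpoonup0$ in $W^l_p(G;\mathbb R^m)$, such that $Lx_k$ converges weakly in $L_1(G)$ to a nonzero constant.*

By Theorem 3.3(a), all conclusions of Theorems 3.1–3.2 fail for $p<n-2$. For lower semicontinuity, take $F=(N+s)^+$ with $s$ large. In the situation of Theorem 3.3(b), closure along smooth sequences does hold for $p>n-1$. This follows by applying the semicontinuity theorem of Ref. 6 to $\nabla^{l-1}x_k$ and arguing as in the proof of Theorem 3.1(b).

**Remark 3.1.** Sharpness refers to the whole class of operators; we do not assert it for $\det H$ alone. Nor do we assert Theorem 3.2 when $p=n-2\ge2$.

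We shall use two normal forms. Let $D(H_1,\dots,H_n)$ be the symmetric multilinear form with $D(H,\dots,H)=\det H$. If $N$ contains $\det H$, a translation of $H$ removes the minors of order $n-1$. After subtracting a fixed quadratic function from all states and multiplying $N$ by a positive constant, we therefore have one of the forms

$$\text{(I)}\quad N=c\det H+M(H),\ \ c=\pm1;\qquad\text{(II)}\quad N=D(B,H,\dots,H)+M(H).$$

Here $B$ is a constant symmetric matrix, and $M$ contains only minors of order at most $n-2$.

## 4. Geometric View: Divergence Identities

For smooth $x_1,\dots,x_{n-1}$, the coefficient matrix of the linear form $P\mapsto D(P,\nabla^2x_1,\dots,\nabla^2x_{n-1})$ is divergence free. Three integrations by parts therefore give, for smooth $x$ and $\phi\in C_c^\infty$,

$$\int\phi\,D(B,\nabla^2x,\dots,\nabla^2x)=-\int D(B,\nabla^2\phi,\nabla x\otimes\nabla x,\nabla^2x,\dots,\nabla^2x). \tag{4}$$

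By mollification, (4) also holds for continuous piecewise affine $\phi$ of compact support. Then $\nabla^2\phi$ is a measure carried by finitely many faces. On a face with normal $\nu$, it is a multiple of $\nu\otimes\nu$, so only tangential derivatives of $x$ occur on the right.

This will suffice for form (II). For form (I), we let the multiplier depend also on $z=x$ and $y=\nabla x$. Put $E=y\cdot\nabla_y$.

**Lemma 4.1.** *Let a smooth function $\Phi(t,z,y)$ satisfy*

$$\sum_i\Phi_{t_iy_i}+(E+n-1)\Phi_z=0, \tag{5}$$

*and put $\Psi=(E+n)(E+n-1)\Phi$. For smooth $x$, with $z=x$, $y=\nabla x$, $H=\nabla^2x$, the expression*

$$\Psi\det H+n(n-1)D(\nabla_t^2\Phi,y\otimes y,H,\dots,H)$$

*is the divergence of a field which is linear in $\Phi$ and its first derivatives, with coefficients depending only on $y,H$.*

**Proof.** Let $d^{ij}$ and $d^{ij,kl}$ be the first and second derivatives of the determinant with respect to the matrix entries, evaluated at $H$. Repeated indices are summed. These fields are divergence free in each index, and $d^{ij,kl}$ is antisymmetric in $(i,k)$. Differentiation of $d^{kl}H_{km}=\delta_{lm}\det H$ gives

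$$d^{ij,kl}H_{km}=d^{ij}\delta_{lm}-d^{il}\delta_{jm}.$$

Put $\Phi^1=(E+n-1)\Phi$, and let $\partial_k$ denote total differentiation. Then

$$\partial_k(d^{kj}y_j\Phi^1)=\Psi\det H+d^{kj}y_j\Phi^1_{t_k}+d^{ij}y_iy_j\Phi^1_z,$$

$$\partial_k(d^{ij,kl}y_iy_j\Phi_{t_l})=d^{ij,kl}y_iy_j\Phi_{t_kt_l}-d^{il}y_i\Phi^1_{t_l}+d^{ij}y_iy_j\Phi_{t_ly_l}.$$

Add these equations. The middle terms cancel by symmetry of $d^{ij}$, and the last terms cancel by (5). ∎

To solve (5), consider the distributions on the line

$$\kappa_1=\frac{(-1)^n}{n!}\Big(\mathrm{p.v.}\frac1s\Big)^{(n-2)},\qquad\kappa_2=\frac{(-1)^n}{n!}\delta^{(n-2)}.$$

Both are homogeneous of degree $1-n$. For either of them, for $m\in C_c^\infty(\mathbb R^n)$, and for smooth $\phi$, set

$$\Phi(t,z,y)=\int\phi(t-za)\,m(a)\,\kappa(1-a\cdot y)\,da. \tag{6}$$

Note that $t\mapsto t-x(t)a$ is an oblique projection of the graph of $x$, with Jacobian $1-a\cdot\nabla x$.

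The pairing (6) is smooth in $(t,z,y)$. Indeed, for small $y$ the singularity of $\kappa$ is not met, and for $y\ne0$ one can use $1-a\cdot y$ as a coordinate. Euler's relation gives

$$(E+n-1)[\kappa(1-a\cdot y)]=-\kappa'(1-a\cdot y),\qquad (E+n)[\kappa'(1-a\cdot y)]=-\kappa''(1-a\cdot y).$$

Hence (6) satisfies (5), and $\Psi$ is obtained by replacing $\kappa$ with $\kappa''$.

We need one estimate. Let $\varphi$ be supported in $|a|\le C\rho$, with $|\nabla^i\varphi|\le\omega\rho^{-i}$ for $0\le i\le n+1$. Let $\kappa$ be one of $\kappa_1,\kappa_2,\kappa_1'',\kappa_2''$, of degree $-j$. Then

$$\Big|\int\varphi(a)\kappa(1-a\cdot y)\,da\Big|\le C\omega\rho^n(1+\rho|y|)^{-j}. \tag{7}$$

By scaling we may take $\rho=1$. For small $y$ the estimate is clear. Otherwise, the integral equals $|y|^{-j}(\kappa*\varphi_y)(1/|y|)$, where $\varphi_y(s)$ is the integral of $\varphi$ over the hyperplane $a\cdot y=s|y|$. Since $\kappa$ has order at most $n+1$, (7) follows.

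## 5. Analytic View: Nearly Positive Multipliers

We first combine the two kernels to obtain a positive weight.

**Lemma 5.1.** *Given $\epsilon>0$, there are smooth $m_1,m_2$, supported in the unit ball, such that*
$$\beta_0(y)=\sum_{i=1}^2\int m_i(a)\kappa_i''(1-a\cdot y)\,da$$
*satisfies $\beta_0(0)=1$, $0<\beta_0\le1+\epsilon$, and $\beta_0(y)\le C(1+|y|)^{-n-1}$.*

**Proof.** Every even $\nu\in C_c^\infty(\mathbb R)$ is the hyperplane integral of a radial $m\in C_c^\infty(\mathbb R^n)$. Indeed, define $\hat m(\xi)=\hat\nu(|\xi|)$ and apply the Paley–Wiener theorem. If $m_i$ corresponds to $\nu_i$ and $r=1/|y|$, then

$$\beta_0(y)=\frac{(-1)^n}{n!}r^{n+1}(h_1+\nu_2)^{(n)}(r),\qquad h_1(r)=\mathrm{p.v.}\int\frac{\nu_1(s)}{r-s}\,ds.$$

Choose $\nu_1\ge0$ even, of integral one, and supported in $1\le|s|\le2$. Then $\beta_0(0)=1$. For $r>-1$, put
$$h_0(r)=\int\frac{\nu_1(s)}{r+|s|}\,ds.$$
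On $|r|<1$, the difference
$$h_0(r)-h_1(r)=\int_0^\infty\nu_1(s)\Big(\frac1{s+r}+\frac1{s-r}\Big)ds$$
is even. We may therefore take $\nu_2(r)=\chi(r/T)(h_0-h_1)(|r|)$, where $\chi$ is an even cutoff equal to one on $[-1,1]$.

For $r\le T$, we obtain
$$\beta_0(y)=\int\nu_1(s)(1+|s||y|)^{-n-1}ds,$$
which satisfies the required bounds. At infinity, $h_0$ and $h_1$ both equal $r^{-1}+O(r^{-2})$, with the corresponding estimates for derivatives. Thus $\beta_0=1+O(1/T)$ for $r\ge T$. Take $T$ large. Finally, a common dilation of $m_1,m_2$ preserving their integrals brings their supports into the unit ball, and only dilates $\beta_0$. ∎

Fix these functions; constants may now depend on $\epsilon$. For $\eta>0$, define

$$\Phi[\phi]=\frac52\int_0^1s^{3/2}\sum_{i=1}^2\int\phi(t-s\eta za)\,m_i(a)\,\kappa_i(1-s\eta a\cdot y)\,da\,ds.$$

This is a superposition of functions (6), so it solves (5). Let $\Psi[\phi]$ be the associated multiplier. Then $\Psi[1]=\beta(\eta y)$, where $\beta(y)=\frac52\int_0^1s^{3/2}\beta_0(sy)\,ds$, and

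$$\beta(0)=1,\qquad\beta\le1+\epsilon,\qquad C^{-1}\le(1+|y|)^{5/2}\beta(y)\le C. \tag{8}$$

Since the states need not be uniformly bounded, we modify the multipliers cell by cell. Let $\phi\in C_c^\infty(\mathbb R^n)$, and take a grid of closed cubes $R$ of side $h$ and centers $t_R$. Let $\chi_R$ be translates and dilates of a fixed cutoff, equal to one on $2R$ and supported in $3R$. Put

$$\phi_R=\phi(t_R)+\chi_R(\phi-\phi(t_R)),\qquad\omega_R=\max_{1\le i\le n+3}h^i\sup_{3R}|\nabla^i\phi|.$$

For $t\in R$, define
$$\psi=\Psi[\phi_R],\qquad P=\nabla_t^2\Phi[\phi_R].$$
Both vanish outside the union $K$ of the cells for which $3R$ meets $\operatorname{supp}\phi$. Let $\Sigma$ be the union of the faces of these cells.

**Lemma 5.2.** *(i) For $t\in R$ and all $z,y$,*

$$|\psi-\phi(t)\beta(\eta y)|\le C\omega_R\beta(\eta y),\qquad|y|^2|P|\le C\omega_Rh^{-2}\eta^{-2}. \tag{9}$$

*If $n\ge4$, then $\psi$ and $|y|^2P$ tend to zero as $|y|\to\infty$, uniformly in $(t,z)$.*

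*(ii) On each cell, $\psi$, $P$ and their first derivatives are bounded for $\eta|y|\le1/2$. Both functions are smooth across the faces wherever $\eta|z|<h/2$.*

*(iii) If $x$ is smooth near $K$ and $\eta\sup_\Sigma|x|<h/2$, then*

$$\int\big[\psi\det\nabla^2x+n(n-1)D(P,\nabla x\otimes\nabla x,\nabla^2x,\dots,\nabla^2x)\big]dt=0, \tag{10}$$

*where $\psi,P$ are evaluated at $(t,x,\nabla x)$.*

**Proof.** The constant part of $\phi_R$ contributes $\phi(t_R)\beta(\eta y)$ to $\psi$ and nothing to $P$. To the remaining part apply (7), with $\rho=\min\{1,h/(s\eta|z|)\}$. Since $\rho/(1+\rho b)\le1/(1+b)$ for $b\ge0$, its contributions to $\psi$ and $|y|^2P$ are bounded respectively by

$$C\omega_R\int_0^1\frac{s^{3/2}\,ds}{(1+s\eta|y|)^n},\qquad\frac{C\omega_R}{h^2\eta^2}\int_0^1\frac{(s\eta|y|)^2}{(1+s\eta|y|)^{n-1}}\,s^{-1/2}ds.$$

Now (i) follows from $n\ge3$, (8), and dominated convergence.

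If $\eta|y|\le1/2$, the kernels are evaluated in $[1/2,3/2]$, where they are smooth. If $t\in R$ and $\eta|z|<h/2$, then $t-s\eta za$ is interior to $2R$. Hence $\Phi[\phi_R]=\Phi[\phi]$ near such a point. This proves (ii).

Finally, integrate Lemma 4.1 over each cell. By the last observation, the fluxes cancel on common faces and vanish on $\partial K$. This proves (iii). ∎

For $N$ of form (I), we rewrite (10) as

$$\int\psi(t,x,\nabla x)N(\nabla^2x)\,dt=\sum_I\int b_I(t,x,\nabla x)M_I(\nabla^2x)\,dt. \tag{11}$$

The $M_I$ are minors of order at most $n-2$. The $b_I$ are linear combinations of $\psi$ and the products $y_iy_jP_{kl}$; in particular, they are bounded.

The next estimate controls one sign of the determinant by the other.

**Lemma 5.3.** *Let $Q=(0,1)^n$, $Q'\Subset Q$, $c=\pm1$, and $x\in C^\infty(\overline Q)$. If*
$$\|x\|_{W^2_{n-2}(Q)}+\int_Q(c\det\nabla^2x)^+\,dt\le C_0,$$
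*then*
$$\int_{Q'}\frac{|\det\nabla^2x|}{(1+|\nabla x|)^{5/2}}\,dt\le C(n,C_0,Q').$$

**Proof.** Take $\epsilon=1$. Choose increasing cubes $Q'\subset Q_0\subset Q_1\subset\dots\subset Q$ whose successive distances are proportional to $2^{-j}$. Choose $0\le\phi_j\le1$, equal to one on $Q_j$, supported in the cube midway between $Q_j$ and $Q_{j+1}$, with $|\nabla^i\phi_j|\le C2^{ij}$ for $i\le n+3$. Put $h_j=\theta2^{-j}$. For small $\theta$, we have $K\subset Q_{j+1}$ and $\omega_R\le C\theta$.

In dimension $n-1$, the space $W^2_{n-2}$ embeds in the continuous functions; this includes the case $n=3$. Hence
$$\int_0^1\sup_{Q\cap\{t_i=s\}}|x|\,ds\le C.$$
Averaging over translations, we find a grid of side $h_j$ on whose faces $|x|\le C/h_j$. Thus (10) applies with $\eta_j=c_0h_j^2$, where $c_0>0$ depends only on $n,C_0$.

Write $\Delta=c\det\nabla^2x$ and $\mathcal I_j=\int_{Q_j}\beta(\eta_j\nabla x)|\Delta|$. Using $|\Delta|=2\Delta^+-\Delta$ and (8)–(10), we obtain

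$$\mathcal I_j\le C+\Big|\int\psi\Delta\Big|+C\theta\int_{Q_{j+1}}\beta(\eta_j\nabla x)|\Delta|\le C_\theta64^j+C_1\theta\,\mathcal I_{j+1},$$

with $C_1$ independent of $j,\theta$. Fix $\theta$ so that $C_1\theta\le1/128$. The sequence $\mathcal I_j$ is bounded, because $x$ is smooth. Iteration therefore gives $\mathcal I_0\le2C_\theta$, and (8) completes the proof. ∎

## 6. Topological View: Lower Semicontinuity and Closure

For a sequence $x_k$ converging weakly in $W^2_{n-2}$, we fix a convex, increasing, superlinear $\Theta\ge0$ with
$$\sup_k\int\Theta(|\nabla^2x_k|)\,dt<\infty.$$
If $n\ge4$, we take $\Theta(s)=s^{n-2}$. If $n=3$, such a function exists by the theorems of Dunford–Pettis and de la Vallée Poussin.

**Lemma 6.1.** *Let $x_k\rightharpoonup x$ in $W^2_{n-2}(G)$, and let $\Sigma$ be a finite union of compact convex polytopes of dimension $n-1$. For almost every $e$ with $\Sigma+e\subset G$, there is a subsequence such that, on each translated polytope, $x_k\to x$ uniformly and weakly in $W^2_{n-2}$, and the tangential gradients converge strongly in $L_{2(n-2)}$.*

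**Proof.** Put $w_k=x_k-x$ and $\epsilon_k=\|w_k\|_{W^1_1}+1/k$, so that $\epsilon_k\to0$. By the theorems of Fubini and Fatou, for almost every $e$ the integrals over $\Sigma+e$ of
$$\Theta(|\nabla^2x_k|)+\epsilon_k^{-1}(|w_k|+|\nabla w_k|)$$
are bounded along a subsequence. This gives the weak convergence. For $n\ge4$, the other assertions follow from compact Sobolev embeddings.

For $n=3$, triangulate each polygon and subdivide into similar triangles $T$ of diameter at most $\delta$. With tangential derivatives, the planar Sobolev inequalities give

$$\|w_k\|_{L_\infty(T)}+\|\nabla w_k\|_{L_2(T)}\le C\|\nabla^2w_k\|_{L_1(T)}+C_\delta\|w_k\|_{W^1_1(T)},$$

where $C$ is independent of $\delta$. The numbers $\|\nabla^2w_k\|_{L_1(T)}$ have bounded sum over $T$. By equi-integrability, their maximum tends to zero with $\delta$, uniformly in $k$. So does the sum of their squares. Let $k\to\infty$, then $\delta\to0$. ∎

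**Proof of Theorem 3.1(a).** We may assume that $p=n-2$ and that the lower limit is a finite limit. We use the blow-up method of Fonseca and Müller (Ref. 12). The use of good slices and truncations follows the first-order theory (Refs. 3, 4, 6).

*Step 1: Localization.* Pass to a subsequence so that $F(\nabla^2x_k)dt$ and $\Theta(|\nabla^2x_k|)dt$ converge as measures to $\mu$ and $\lambda$. Almost every $t_0\in G$ is a Lebesgue point of both measures, with finite densities $\mu_0,\lambda_0$, and an $L_p$ Lebesgue point of $\nabla^2x$. Put $A=\nabla^2x(t_0)$ and $q(t)=\frac12At\cdot t$. Since $F$ is a supremum of Monge–Ampère polynomials, it suffices to prove

$$N(A)\le\mu_0 \tag{12}$$

for every such polynomial $N\le F$. We may suppose that $N$ is in normal form.

By Poincaré's inequality, $r^{-2}(x-\ell_r)(t_0+rt)\to q$ in $W^2_p(Q)$ as $r\to0$, for suitable affine $\ell_r$. Rescale the $x_k$ in the same way, take a diagonal sequence, and mollify. Regularity of $x_k$ and convexity of $\Theta$ permit the last step. We obtain $\tilde x_j\in C^\infty(\overline Q)$ tending to $q$ in $W^1_1(Q)$. On each dyadic subcube, the means of $N^+(\nabla^2\tilde x_j)$ and $\Theta(|\nabla^2\tilde x_j|)$ have upper limits at most $\mu_0$ and $\lambda_0$.

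We localize once more. Along a subsequence, the images of $|\nabla^2\tilde x_j|^pdt$ under $|\nabla(\tilde x_j-q)|$ converge to a finite measure $\Lambda$ on $[0,\infty]$. Observe that $\Lambda([r^2,r^{1/2}])\to0$ as $r\to0$. For $r=2^{-k}$, choose $j$ so large that:

- $\|\tilde x_j-q\|_{W^1_1}\le r^{n+3}$;
- on all dyadic cubes of side $r$, the two means are at most $\mu_0+r$ and $\lambda_0+r$;
- the integral of $|\nabla^2\tilde x_j|^p$ over $\{r^2\le|\nabla(\tilde x_j-q)|\le r^{1/2}\}$ is at most $\Lambda([r^2,r^{1/2}])+r$.

Select a dyadic cube $t_r+rQ$ carrying at most the average share of this last integral. Changing notation, put
$$w_k(t)=r^{-2}(\tilde x_j-q)(t_r+rt),\qquad x_k=q+w_k.$$
Then $w_k\rightharpoonup0$ in $W^2_p(Q)$, and

$$\limsup_k\int_QN^+(\nabla^2x_k)\,dt\le\mu_0, \tag{13}$$

$$\int_{\{\delta\le|\nabla w_k|\le1/\delta\}}|\nabla^2w_k|^p\,dt\to0\quad\text{for every }\delta>0. \tag{14}$$

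If $M_I$ has order $j$, $1\le j\le p$, its divergence form gives, for Lipschitz $\phi$ of compact support in $Q$,

$$\Big|\int\phi\,M_I(\nabla^2w_k)\Big|\le C_\phi\|\nabla w_k\|_p\|\nabla^2w_k\|_p^{j-1}\to0. \tag{15}$$

*Step 2: Form (II).* Take a piecewise affine $\phi$ of compact support in $Q$, with $0\le\phi\le1$. After a small translation of $\phi$ and passage to a subsequence, Lemma 6.1 applies to its faces. Formula (4) for $w_k$ and Hölder's inequality give
$$\int\phi\,D(B,\nabla^2w_k,\dots,\nabla^2w_k)\to0.$$
Expanding $N(A+\nabla^2w_k)$ and using (15), we get $\int\phi N(\nabla^2x_k)\to N(A)\int\phi$. By (13), $N(A)\int\phi\le\mu_0$. Letting $\int\phi\to1$ proves (12).

*Step 3: Form (I), upper estimate.* Fix $\epsilon>0$ and $\phi=\gamma^3$, where $\gamma\in C_c^\infty(Q)$, $0\le\gamma\le1$. Take a grid of small side $h$, and put $\eta=c_0h$, where $c_0>0$ and $c_0\sup_Q|q|<1/2$. We require also that $\eta(1+\sup_Q|\nabla q|)\le1/2$.

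Translate $\phi$ and the grid slightly, and pass to a subsequence, so that $x_k\to q$ uniformly on $\Sigma$. Then (11) holds for $q$ and for all $x_k$ with $k$ large.

For $t\in R$ we have $\omega_R\le Ch(\gamma(t)+h)^2$. By Young's inequality, the factor $C\omega_R$ in (9) is at most $\phi(t)+C'h^3$. Hence (8) and (9) give

$$-Ch^{1/2}(1+|y|)^{-5/2}\le\psi\le(1+\epsilon)(1+Ch).$$

The sets $K$ lie in a fixed compact part of $Q$, and $M(\nabla^2x_k)$ is bounded in $L_1$. Thus (13) and Lemma 5.3 yield

$$\limsup_k\int\psi(t,x_k,\nabla x_k)N(\nabla^2x_k)\,dt\le(1+\epsilon)(1+Ch)\mu_0+Ch^{1/2}, \tag{16}$$

with $C$ independent of $h$.

*Step 4: Form (I), passage to the limit.* We show that, for fixed $h$, the right side of (11) for $x_k$ tends to its value for $q$. Expand each minor of $A+\nabla^2w_k$ in minors of $\nabla^2w_k$. The coefficients $b(t,x_k,\nabla x_k)$ are bounded and converge in measure, so the terms of order zero converge as required.

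Minors of positive order less than $p$ tend weakly to zero in $L_1$, by (15) and equi-integrability. The same is true of those of order $p$ when $p=1$. Their contributions vanish in the limit.

There remains a minor $M_I$ of order $p\ge2$; here $n\ge4$. Put
$$W_k=\nabla w_k,\qquad V_k=T(W_k),\qquad\alpha_k=b(t,x_k,\nabla q),$$
where $T\in C_c^\infty(\mathbb R^n;\mathbb R^n)$ is the identity on the unit ball. By Lemma 5.2(i)–(ii),

$$|b(t,x_k,\nabla x_k)M_I(\nabla W_k)-\alpha_kM_I(\nabla V_k)|\le\sigma(|W_k|)\,|\nabla W_k|^p,$$

where $\sigma$ is bounded and tends to zero both at $0$ and at $\infty$. By (14), the integral of the right side tends to zero.

By Lemma 5.2(ii), $\alpha_k$ is Lipschitz, of compact support, and $|\nabla\alpha_k|\le C(1+|W_k|)$. Since $V_k$ vanishes where $|W_k|$ is large, integration by parts gives

$$\Big|\int\alpha_kM_I(\nabla V_k)\Big|\le C\|V_k\|_p\|\nabla W_k\|_p^{p-1}\to0.$$

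Consequently, the left side of (16) equals $N(A)\int\psi(t,q,\nabla q)\,dt$. As $h\to0$, this tends to $N(A)\int\phi$, by (8)–(9). Thus $N(A)\int\phi\le(1+\epsilon)\mu_0$, and (12) follows. ∎

**Proof of Theorem 3.1(b).** Apply (a) to $(N+s)^+$ on an arbitrary cube $G'\subset G$. We find

$$\int_{G'}\max\{N(\nabla^2x),-s\}\le\int_{G'}\zeta+\sup_k\int_G(N(\nabla^2x_k)+s)^-.$$

The last term tends to zero as $s\to\infty$, by equi-integrability. The same argument applies to $-N$. Hence $N(\nabla^2x)$ is locally integrable and has the same integral as $\zeta$ on every cube. ∎

## 7. Domains with the Closed Graph Property

Let $p$ be as in Theorem 3.2, let $N$ be in normal form, and fix the functions of Lemma 5.1 with $\epsilon=1$. We call $(x,\zeta)\in W^2_p(G)\times L_1(G)$ an *$N$-pair* if the following condition holds for $\bar x=x-\ell$, for every affine $\ell$.

*Form (I).* For every $\phi\in C_c^\infty$, every grid, and every $\eta>0$,

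$$\int\psi(t,\bar x,\nabla\bar x)\,\zeta=\sum_I\int b_I(t,\bar x,\nabla\bar x)M_I(\nabla^2x) \tag{17}$$

for almost every simultaneous translate of $\phi$ and the grid such that $K\subset G$ and $\eta\sup_\Sigma|\bar x|<h/2$.

*Form (II).* For every continuous piecewise affine $\phi$ of compact support,

$$\int\phi\zeta=\int\phi M(\nabla^2x)-\int D(B,\nabla^2\phi,\nabla\bar x\otimes\nabla\bar x,\nabla^2x,\dots,\nabla^2x) \tag{18}$$

for almost every translate of $\phi$ supported in $G$.

These conditions make sense because the restriction of $x$ to almost every translate of a face belongs to $W^2_p$. Define

$$S_N=\{x\in W^2_p(G):\ N(\nabla^2x)\in L_1(G),\ (x,N(\nabla^2x))\text{ is an }N\text{-pair}\}.$$

**Proof of Theorem 3.2.** By (4), (11), and mollification, $S_N$ contains the regular functions specified in the theorem.

We first show that a weak limit $(x,\zeta)$ of $N$-pairs $(x_k,\zeta_k)$ is an $N$-pair. Under our assumption on $p$, all minors of $\nabla^2x_k$ of order at most $n-2$ converge weakly in $L_1$ to those of $\nabla^2x$. For almost every translate, take the subsequence given by Lemma 6.1.

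In form (I), uniform convergence on $\Sigma$ transfers the condition $\eta\sup_\Sigma|\bar x|<h/2$ to $\bar x_k$ for large $k$. The coefficients in (17) are bounded and converge in measure, so (17) passes to the limit.

In form (II), the products of tangential gradients converge strongly in $L_{n-2}$ on the faces. The tangential minors of order $n-3$ converge weakly in the dual space; for $n=3$ they are constants. Thus (18) passes to the limit as well.

It remains to prove that every $N$-pair satisfies $\zeta=N(\nabla^2x)$. If $(x,\zeta)$ is an $N$-pair, so is

$$\big(r^{-2}(x-\ell)(t_0+rt),\ \zeta(t_0+rt)\big)$$

on the rescaled domain. Indeed, test data $(\phi,h,\eta)$ for this pair correspond to $(\phi((\cdot-t_0)/r),rh,\eta/r)$ for the original one.

For almost every $t_0$ and suitable $\ell=\ell_r$, these pairs converge strongly on $Q$ to $(q,\zeta(t_0))$, where $\nabla^2q=A=\nabla^2x(t_0)$. Thus $(q,\zeta(t_0))$ is an $N$-pair. So is $(q,N(A))$. Subtracting their identities, we see that $\zeta(t_0)-N(A)$ vanishes when multiplied by $\int\psi(t,q,\nabla q)$ in form (I), or by $\int\phi$ in form (II). These factors can be made nonzero, the former as at the end of Step 4 above. Hence $\zeta(t_0)=N(A)$. ∎

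## 8. An Existence Theorem for Optimal Strong Solutions

A triple $(x,u,v)$ is *admissible* if $x\in S=S_{N_1}\cap\dots\cap S_{N_r}$, relations (2)–(3) hold, and $I[x,u,v]<\infty$. Under (H3), every triple of finite cost which satisfies (2)–(3) and has a regular state is admissible.

**Theorem 8.1.** *Let $p>n-2$, or let $n=3$, $p=1$, and assume (H1)–(H3). Suppose that, for some $I_0$, the states of the admissible triples with $I\le I_0$ form a nonempty, relatively weakly compact subset of $W^2_p(G)$. Then $I$ attains its minimum among the admissible triples.*

**Proof.** Take a minimizing sequence with $x_k\rightharpoonup x$ in $W^2_p(G)$. By (2) and (H3), the functions $N_i(\nabla^2x_k)$ are equi-integrable, so we may assume that they converge weakly in $L_1$. By Theorem 3.2, $x\in S$ and the limits are $N_i(\nabla^2x)$.

Moreover, $Yx_k\to Yx$ in $L_1(G)$. If $G_\delta$ is the boundary strip of width $\delta$, the trace inequality
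$$\|w\|_{L_1(\Gamma)}\le C\|\nabla w\|_{L_1(G_\delta)}+C_\delta\|w\|_{L_1(G)}$$
and equi-integrability show that $\mathring Yx_k\to\mathring Yx$ and $Jx_k\to Jx$ in $L_1(\Gamma)$.

We now apply the lower closure theorem used in Ref. 1, Section 8. It states that, under (H1)–(H2), if the state functions converge in measure, the left sides of (2) converge weakly in $L_1$, and the costs are bounded, then the limits satisfy (2)–(3) with measurable controls whose cost is at most the lower limit of the costs. The resulting triple is admissible and optimal. ∎

For instance, let $n=3$, $x^*\in L_p(G)$, and let $a$ be bounded and continuous. Consider

$$I=\int_G(|x-x^*|^p+|\nabla^2x|^p+u^2)\,dt+\int_\Gamma v^2\,d\tau,$$

$$\det\nabla^2x=a(t,x,\nabla x)+u\ \text{ in }G,\qquad\partial x/\partial\nu=v\ \text{ on }\Gamma.$$

Introduce the second derivatives as further controls. The sets $\mathcal Q(t,y)$ are then translates of one closed convex set, by vectors continuous in $y$, so they have property (Q). The other hypotheses are immediate when $p>1$. Thus a minimum in $S$ exists for every $p>1$.

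## 9. Examples

Examples 9.1–9.2 prove Theorem 3.3. They start from periodic arrays of singularities, as in Ball and Murat (Ref. 13). As in Ref. 5, the difficulty is to obtain smooth functions. It suffices to treat $p>1$.

Both examples use the following observation. Write $t=(\xi,w)$, $w\in\mathbb R^d$, and let $Lx$ be a function of $\nabla^lx$ with $L0=0$. Let $X(w)\in W^l_p$ and a bounded function $Z(w)$ vanish for $|w|\ge1/4$. Suppose that, for each ball $O$ in the $\xi$-space, there are smooth $X_j$ on $\overline O\times\mathbb R^d$, vanishing for $|w|\ge1/4$, with

$$X_j\to X\ \text{ in }W^l_p(O\times\mathbb R^d),\qquad LX_j\to Z\ \text{ in }L_1(O\times\mathbb R^d). \tag{19}$$

Extend these functions with period one in each $w_i$. For each $k$, take $O$ containing the projection of $k\overline G$, and set $x_k(t)=k^{-l}X_j(kt)$ with $j$ sufficiently large. Then $x_k\rightharpoonup0$ in $W^l_p(G)$, while $Lx_k\rightharpoonup\int Z\,dw$ in $L_1(G)$.

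**Example 9.1.** Let $d=n-2$, $p<d$, $\xi\in\mathbb R^2$, and
$$Lx=\det\nabla^2x+\det\nabla_w^2x.$$
Put $\rho=|w|$. Choose a smooth $U_0(\rho)$ with $U_0'=1$ on $[0,1/8]$ and $U_0=0$ on $[1/4,\infty)$. Then $X=U_0(|w|)$ belongs to $W^2_p$. The bounded function $Z=(U_0'/\rho)^{d-1}U_0''$ has integral $-|S^{d-1}|/d<0$.

We cancel the contribution of the vertex by a corrugation in $\xi$, of the kind used in Refs. 9 and 11. For parameters $T,\lambda>0$ and $0<\theta<1$, put

$$g(\xi)=\lambda Te^{\xi_2/T}\sin(\xi_1/\lambda),\qquad\alpha=\lambda T\sup_Oe^{\xi_2/T},\qquad r=\alpha/\theta.$$

Thus $|g|\le\alpha$ on $O$ and $\det\nabla^2g=-e^{2\xi_2/T}$. Take $\lambda$ so small that $4r<1/8$.

Let $U$ be smooth and equal to $U_0$ for $\rho\ge r$, with $U'=\theta$ on $[0,r/2]$ and $0\le U''\le C/r$ on $[0,r]$. Fix a smooth convex function $\Xi$ which vanishes on $(-\infty,-3]$ and has slope one on $[-2,\infty)$. Define

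$$X_j=\varphi(\rho,g(\xi)),\qquad\varphi(\rho,g)=U(\rho)+\alpha\,\Xi\big((g-\theta\rho)/\alpha\big).$$

Near $w=0$ this equals $g$ plus a constant, so it is smooth. For $\rho\ge4r$ it equals $X$, and $LX_j=Z$ there.

The second derivatives of the two summands of $\varphi$ are never both nonzero. Hence $\nabla^2\varphi$ has rank at most one. The Hessian of $X_j$ in the variables $(\rho,\xi)$ is therefore $\operatorname{diag}(0,\varphi_g\nabla^2g)$ plus a matrix of rank at most one. It follows that

$$LX_j=(\varphi_\rho/\rho)^{d-1}\varphi_{\rho\rho}\,(1-\varphi_g^2e^{2\xi_2/T}).$$

For $\rho\le4r$, we have $0\le\varphi_\rho\le1$, $0\le\varphi_g\le1$, and $\varphi_{\rho\rho}\ge0$. On $[0,r]$, $\varphi_g=1$. On $[r,4r]$, the integral of $\varphi_{\rho\rho}$ is $\theta$. Thus

$$\int_{|w|\le4r}|LX_j|\,dw\le C|1-e^{2\xi_2/T}|+C\theta(1+e^{2\xi_2/T}).$$

This is uniformly small on $O$ for $T$ large and $\theta$ small. With $T,\theta$ fixed, $r$ is proportional to $\lambda$, and $|\nabla^2X_j|\le C/\lambda$ for $\rho\le4r$. Consequently,
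$$\|X_j-X\|_{W^2_p}^p\le C\lambda^{d-p}.$$
Choosing $\lambda$ last, we obtain (19). This proves Theorem 3.3(a).

**Example 9.2.** Let $l\ge2$, $(l,m)\ne(2,1)$, $d=n-1$, $p<d$, and $\xi\in\mathbb R$. Write $\omega=w/|w|=(\omega_1,\omega')$. We choose a function $U(w)$, homogeneous of degree $l-1$, and operators $P=(P^1,\dots,P^d)$ of order $l-1$ in $w$. Only the first component of $U$ is nonzero, and $P$ acts on first components.

If $l=2i+2$, take $U=|w|^{2i+1}$ and $P=\nabla_w\Delta_w^i$. Then $PU$ is a positive multiple of $\omega$.

If $l=2i+3$, take $U=w_1|w|^{2i+1}$ and $P=(\Delta_w,\partial_1\partial_2,\dots,\partial_1\partial_d)\Delta_w^i$. Then $PU$ is a positive multiple of $((d+1)\omega_1,(1-\omega_1^2)\omega')$.

In both cases, the displayed polynomial in $\omega$ has positive Jacobian inside the unit ball. Let $\chi(w)$ be a cutoff supported in $|w|<1/4$ and equal to one near zero. Put $X=\chi U$ and $Z=\det\nabla_w(PX)$. Then $X\in W^l_p$, the function $Z$ vanishes near zero, and $\int Z<0$ by Stokes' theorem.

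Since $(l,m)\ne(2,1)$, the space of $\mathbb R^m$-valued homogeneous polynomials of degree $l-1$ in $w$ has dimension greater than $d$. It therefore contains $\pi\ne0$ with $P\pi=0$. Choose a homogeneous operator $P^0$ of order $l-1$ in $w$ with $P^0\pi=1$, and define

$$Lx=\frac{\partial(\xi+P^0x,P^1x,\dots,P^dx)}{\partial(\xi,w_1,\dots,w_d)}.$$

Let $\vartheta$ be smooth, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. For large $j$, set

$$X_j=(1-\chi(e^{2j}w))X(w)-\xi\,\vartheta(j^{-1}\log|w|)\,\pi(w).$$

For $|w|\ge e^{-j}$, we have $X_j=X$ and $LX_j=Z$. For $|w|\le e^{-2j}$, the first column of the Jacobian vanishes, so $LX_j=0$.

In the remaining region, use the coordinates $(\xi,\log|w|,\omega)$. The first two columns have the forms

$$(O(1),O(j^{-1}),\dots,O(j^{-1})),\qquad(O(j^{-1}),O(j^{-2}),\dots,O(j^{-2})),$$

and the other columns are bounded. The Jacobian in these coordinates is $O(j^{-2})$, while $\log|w|$ ranges over an interval of length $j$. Hence the integral of $|LX_j|$ over this region is $O(1/j)$.

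Finally, $|\nabla^lX_j|\le C/|w|$, and the lower derivatives are bounded. Since $p<d$, (19) follows. This proves Theorem 3.3(b).

**Example 9.3.** Let $p<n(n-1)/(n+1)$, a range which includes $p=n-2$. We show that weak $L_1$ convergence in Theorem 3.1(b) cannot be replaced by convergence as measures.

Write $t=(t',t_n)$. The functional $\int V\det\nabla^2V$ on $C_c^\infty(\mathbb R^{n-1})$ has first variation $n\det\nabla^2V$, so it is nonzero for some $V$. Put $X=\vartheta(t_n)\,t_nV(t'/t_n)$, where now $\vartheta$ is smooth, zero for $t_n\le1/2$, and one for $t_n\ge1$. By homogeneity, $\det\nabla^2X$ has compact support. For $s>1$, the divergence theorem gives

$$\int\det\nabla^2X=\int_{t_n=s}X_{t_n}\det\nabla_{t'}^2X=\frac1n\frac d{ds}\int_{t_n=s}X\det\nabla_{t'}^2X=\frac1n\int V\det\nabla^2V\ne0.$$

The rescaling
$$X_{\sigma,r}(t)=\sigma r^{1-1/n}X\big(t'/(\sigma r),\,t_n/\sigma\big)$$
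preserves the integral and the $L_1$ norm of the Hessian determinant. For fixed $\sigma$, the $p$th power of its $W^2_p$ norm on bounded sets is $O(r^{\,n-1-p(n+1)/n})$, which tends to zero with $r$.

Take a grid of side $1/k$. Near the center of each cell contained in $G$, choose a point $e_i$, so that the projections $e_i'$ are distinct. Put
$$x_k=k^{-1}\sum_iX_{\sigma,r}(\cdot-e_i),\qquad\sigma=k^{-2}.$$
Choose $r$ so small that the summands have disjoint supports in $G$ and $\|x_k\|_{W^2_p(G)}\le1/k$. Then $x_k\to0$ strongly, while $\det\nabla^2x_k$ is bounded in $L_1(G)$ and converges, as a sequence of measures, to a nonzero constant.
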